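# Exploiting Opponents under Utility Constraints with Almost Constant Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly plays a sequential game against a human with a fixed unknown strategy, and must keep the human's expected utility between two thresholds. Bernasconi-de-Luca et al. [2021] give an $O(\sqrt{T\ln T})$ bound on the regret against the best strategy certified by the data at each round. Given one strictly feasible strategy, we obtain regret $\log_2T+O(1)$ for every game and every opponent. The additive constant depends on the instance, and the logarithm can be replaced by an arbitrarily slowly diverging function. With high probability, the constraints hold at all rounds. The main new step is to round the confidence radii to randomly shifted geometric grids, which lets the agent compute the best certified strategy *exactly* from an inexact opponent model. We show that, without rounding, no selection rule achieves $o(\sqrt T)$ regret on all instances, even in constant-sum games. We also show that bounded regret is incompatible with learning the true optimum.

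## 1 Introduction

An artificial player that always crushes its human opponent is of little use as a companion or a teacher. Bernasconi-de-Luca et al. [2021] model engagement by requiring the human's expected utility to stay in an interval $[\alpha,\beta]$. Their algorithm, COX-UCB, maintains a confidence region for the human's strategy and plays in the set $\mathcal X^t$ of strategies that respect the thresholds throughout that region. Their main theorem (Theorem 3) bounds the regret $R^T$ against the best strategy in $\mathcal X^t$ by $O(\sqrt{T\ln T})$, and their poker experiments suggest that this rate is tight.

There is a real obstacle to doing better. When a threshold is binding, many strategies may be optimal, as is typical in constant-sum games. The best *certified* one is then the one that needs the smallest safety margin. These margins vanish over time and depend on the unknown estimation error, so there is no fixed gap between good and bad choices.

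In this paper, we remove the obstacle with a small change to the confidence region. The change is drawn once, before play begins, and does not depend on the payoffs or the thresholds.

**Original contributions.** We design an algorithm, COX-RR (RR stands for *rounded radii*), which solves linear programs where COX-UCB solves bilinear ones. We prove the following.

- **Almost constant regret on every instance** (Theorem 2). With high probability, $R^T\le\log_2T+C$, and any slower unbounded growth is also attainable. No uniqueness, nondegeneracy, or full-support assumption is needed.
- **A simultaneous worst-case bound** (Theorem 3). A guarded variant has regret $O(|\Sigma_j|\sqrt{T\ln(|\Sigma_j|T/\delta)})$ on all instances, where $\Sigma_j$ is the human's set of sequences. It retains the almost constant bound in all constant-sum games and whenever the optimum is unique.
- **Lower bounds** (Theorems 4 and 5). The original confidence regions force regret of order $\sqrt T$. The slowly growing term cannot be dropped by an algorithm that converges to the true optimum. The two upper bounds cannot hold together on all general-sum instances.

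The constant $C$ depends on the instance, is not explicit, and may be very large.

**Related works.** Safe opponent exploitation usually protects the agent's own worst-case payoff [Ganzfried and Sandholm, 2015; Li and Huang, 2026]. Unknown per-round constraints are studied for tree-form problems by Bernasconi et al. [2022], for bandits by Pacchiano et al. [2021], and for Markov decision processes by Zuo and Stradi [2026], among others. These works also use a known strictly feasible strategy. Their bounds compare with the true constrained optimum and grow at least as $\sqrt T$.

The closest fast rates concern safe linear bandits. Hutchinson et al. [2024] show that, if the optimal direction is separated from all others by a gap, wrong directions are played only polylogarithmically often. That assumption excludes the ties treated here. Gangrade et al. [2024] obtain polylogarithmic regret on polytopes, but allow $\tilde O(\sqrt T)$ constraint violation.

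Several of our ingredients have precedents. Random perturbations isolate optima in Mulmuley et al. [1987] and improve the conditioning of linear programs in Spielman and Teng [2004]. Randomly shifted grids appear in reproducible learning [Impagliazzo et al., 2022]. Identifying active constraints with a slowly vanishing tolerance is due to Facchinei et al. [1998]. Sparse forced exploration gives arbitrarily slow regret in unconstrained bandits [Cowan and Katehakis, 2020].

## 2 Preliminaries

**Extensive-form games.** We consider a finite game with perfect recall between an agent $i$ and a human $j$. The set of terminal nodes is $Z$, and the payoffs are normalized so that $u_i,u_j:Z\to[0,1]$. The product of the chance probabilities leading to a node $h$ is $p_c(h)>0$.

**The sequence form.** Let $\Sigma_i,\Sigma_j$ be the players' sets of sequences. Their strategy sets are the polytopes $\mathcal X=\{x\ge0:F_ix=f_i\}$ and $\mathcal Y=\{y\ge0:F_jy=f_j\}$, whose vertices are $0/1$ vectors [von Stengel, 1996]. With $U_i,U_j$ the sequence-form utility matrices, the expected utilities are
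$$f(x,y):=x^\top U_iy,\qquad g(x,y):=x^\top U_jy.$$
For $y\in\mathcal Y$, all entries of $U_i$, $U_j$, $U_iy$ and $U_jy$ lie in $[0,1]$.

**Additional notation.** Let $\Sigma:=\Sigma_j\setminus\{\varnothing\}$ and $N:=|\Sigma|\ge1$. If $\sigma\in\Sigma$ ends with an action at infoset $J$, put $\rho_\sigma(x):=\sum_{h\in J}p_c(h)x[\sigma_i(h)]$, where $\sigma_i(h)$ is the agent's sequence leading to $h$. This is the probability of reaching $J$ when the human tries to reach it. Hence
$$0\le(U^\top x)[\sigma]\le\rho_\sigma(x)\le1\qquad\text{for }U\in\{U_i,U_j\},\ x\in\mathcal X.\tag{1}$$
We write $\|\cdot\|$ for the $\ell_1$ norm.

## 3 The constrained exploitation problem

The human uses a fixed unknown $y^*\in\mathcal Y$. We abbreviate $f(x):=f(x,y^*)$ and $g(x):=g(x,y^*)$. At round $t$ the agent plays $x^t$ and observes the sequence of actions taken by the human. Given the past, $\sigma\in\Sigma$ is a prefix of that sequence with probability $\rho_\sigma(x^t)y^*[\sigma]$.

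A strategy is *feasible* if $\alpha\le g(x)\le\beta$. Let $\mathrm{OPT}$ be the largest value of $f$ on feasible strategies.

**Assumption 1.** *The agent knows a fully mixed $x^0\in\mathcal X$ with $\gamma:=\min\{g(x^0)-\alpha,\ \beta-g(x^0)\}>0$.*

The value of $\gamma$ need not be known. Any strategy with a known positive margin yields such an $x^0$ after mixing in a little uniform play. The initial exploratory games used by COX-UCB serve a similar purpose.

At each round the agent builds a set $\mathcal X^t$ of strategies certified to be feasible, and plays $x^t\in\mathcal X^t$. We consider
$$R^T:=\sum_{t=1}^T\Big(\max_{x\in\mathcal X^t}f(x)-f(x^t)\Big),\qquad R^T_\star:=\sum_{t=1}^T\big(\mathrm{OPT}-f(x^t)\big).$$
The first is the regret of Bernasconi-de-Luca et al. [2021]. It could be made small by keeping $\mathcal X^t$ small. To rule this out, we compare our sets with theirs and also bound $R^T_\star$.

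**Overview of our results.** Fix a confidence level $\delta\in(0,1)$ and an infinite set $\mathcal T\subseteq\mathbb N$ of exploration rounds. Let $m(T):=|\mathcal T\cap[1,T]|$. For example, $\mathcal T=\{2,4,8,\dots\}$ gives $m(T)\le\log_2T$. Section 4 constructs the sets used in Algorithm 1, and Section 5 gives its selection rule.

---

**Algorithm 1** COX-RR

1. Draw $\xi^+_\sigma,\xi^-_\sigma$, for $\sigma\in\Sigma$, independently and uniformly from $[1,5/4]$.
2. For $t=1,2,\dots$:
   - Build $\mathcal Y^{t-1}$ and $\mathcal X^t$.
   - If $t\in\mathcal T$, play $x^0$. Otherwise play the output $\tilde x^t$ of Algorithm 2.
   - Observe the human's sequence.

---

## 4 How to certify strategies

The proofs for this section are in Appendix A.

### 4.1 Building a confidence region with rounded radii

We keep the estimator of COX-UCB. Let $k^t_\sigma$ count the rounds up to $t$ in which $\sigma$ was a prefix of the observed sequence. Define
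$$n^t_\sigma:=\sum_{s\le t}\rho_\sigma(x^s),\qquad \hat y^t[\sigma]:=\frac{k^t_\sigma}{n^t_\sigma},\qquad L(n):=\ln\frac{4N\lceil n\rceil^2}{\delta},\qquad \epsilon^t_\sigma:=2\sqrt{\frac{L(n^t_\sigma)}{n^t_\sigma}}.$$
Call $\sigma$ *ready* if $n^t_\sigma>0$ and $n^t_\sigma\ge4L(n^t_\sigma)$.

The **rounded radius** $r^{t,\pm}_\sigma$ is the smallest number of the form $\xi^\pm_\sigma(5/4)^z$, with $z\in\mathbb Z$, that is at least $\epsilon^t_\sigma$. For a ready $\sigma$, let
$$\big[\underline y^t[\sigma],\overline y^t[\sigma]\big]:=[0,1]\cap\big[\hat y^t[\sigma]-r^{t,-}_\sigma,\ \hat y^t[\sigma]+r^{t,+}_\sigma\big].$$
For the other sequences, use the interval $[0,1]$. The region $\mathcal Y^t$ consists of the $y\in\mathcal Y$ whose coordinates lie in these intervals. If it is empty, all intervals are replaced by $[0,1]$ for that round.

We measure the uncertainty at round $t$ by
$$b_t(x):=\sum_{\sigma\in\Sigma}\rho_\sigma(x)\big(\overline y^{t-1}[\sigma]-\underline y^{t-1}[\sigma]\big),\qquad e_t:=\frac1t+\sum_{\sigma\in\Sigma}\big(\overline y^{t-1}[\sigma]-\underline y^{t-1}[\sigma]\big).$$

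**Theorem 1.** *The following hold for any rule selecting the strategies $x^t$.*

1. *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which $y^*\in\mathcal Y^t$ for all $t$.*
2. *On $\mathcal E$, we have $\sum_{t\le T}b_t(x^t)\le B(T):=17N\sqrt{TL(T)}$ for all $T$.*
3. *Almost surely, $|\hat y^t[\sigma]-y^*[\sigma]|/\epsilon^t_\sigma\to0$ for every $\sigma$ with $n^t_\sigma\to\infty$.*

The purpose of the rounding is that a fixed linear combination of radii can never nearly cancel, whatever the history.

**Lemma 1.** *Fix $a\in\mathbb R^{2N}$, and list the shifts as $\xi_1,\dots,\xi_{2N}$. Almost surely there is $\kappa>0$ such that*
$$|a\cdot r|\ge\kappa\sum_k|a_k|r_k\qquad\text{for all }r\in\prod_k\xi_k(5/4)^{\mathbb Z}.$$

### 4.2 Obtaining the certified strategy set

Let
$$\mathcal P^t:=\{x\in\mathcal X:\ \alpha\le g(x,y)\le\beta\ \text{ for all }y\in\mathcal Y^{t-1}\},\qquad\mathcal X^t:=\mathcal P^t\cup\{x^0\}.$$
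On $\mathcal E$, every strategy in every $\mathcal X^t$ is feasible. Dualizing the maximum and the minimum over $\mathcal Y^{t-1}$ describes $\mathcal P^t$ by linearly many variables and constraints [Bernasconi-de-Luca et al., 2021, Theorem 2].

COX-UCB uses the same center $\hat y^t$, with radius $\frac52\sqrt{t\ln(3/\delta_J)}/n^t_\sigma$. A fixed $\delta_J$ covers one round at a time. Covering all rounds takes a union bound, for instance $\delta_J=3\delta/(4Nt^2)$. With this choice,
$$r^{t,\pm}_\sigma\le\tfrac52\sqrt{L(n^t_\sigma)/n^t_\sigma}\le\tfrac52\sqrt{tL(t)}/n^t_\sigma,$$
and the right side is their radius. Thus, on $\mathcal E$ and once all sequences are ready, our set $\mathcal X^t$ contains the all-rounds version of theirs built from the same data. Our benchmark is then at least as demanding.

## 5 How to find the best certified strategy

The proofs for this section are in Appendix B. Define the dual function
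$$D(\mu,y):=\max_{x\in\mathcal X}\{f(x,y)-\mu g(x,y)\}+\max\{\mu\alpha,\mu\beta\}.$$
By linear programming duality, $\mathrm{OPT}=\min_{\mu\in\mathbb R}D(\mu,y^*)$. Let $\lambda$ be the minimizer of largest absolute value, and let $G$ be the face of $\mathcal X$ on which $f-\lambda g$ is maximal.

**Lemma 2.** *The multiplier $\lambda$ is well defined, and $|\lambda|\le1/\gamma$. The face $G$ contains a strategy $q$ with $\alpha<g(q)<\beta$. If $\lambda>0$, then $G$ also contains a strategy with $g=\beta$.*

On $G$, maximizing $f$ is the same as maximizing $\lambda g$. Algorithm 2 first identifies $G$ and then optimizes an estimate of the *human's* utility on it. This matters because the safety margins control the error in $g$, but not the error in $f$.

---

**Algorithm 2** Strategy selection at round $t$

1. Let $\tilde y$ minimize $\max_{\sigma\in\Sigma}|y[\sigma]-\hat y^{t-1}[\sigma]|/\epsilon^{t-1}_\sigma$ over the $y\in\mathcal Y$ such that $y[\sigma]=0$ whenever $k^{t-1}_\sigma=0$.
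2. Let $\tilde\lambda$ minimize $D(\mu,\tilde y)-\sqrt{e_t}\,|\mu|$ over $\mu\in\mathbb R$. Put $\tilde\ell(x):=f(x,\tilde y)-\tilde\lambda g(x,\tilde y)$.
3. Discard $\tau\in\Sigma_i$ if $\max\{\tilde\ell(x):x\in\mathcal X,\ x[\tau]=1\}<\max_{\mathcal X}\tilde\ell-e_t^{1/4}$. Let $\tilde G$ be the set of $x\in\mathcal X$ that vanish on all discarded sequences.
4. Return a maximizer $\tilde x^t$ of $\tilde\lambda g(x,\tilde y)$ over $\tilde G\cap\mathcal P^t$.

Return $\tilde x^t=x^0$ instead if some sequence is not ready, if $2\sqrt{e_t}>\beta-\alpha$, or if one of these programs has no solution.

---

Each step is a linear program or a set of best-response computations. In particular, Step 2 is the dual of the estimated problem with both thresholds tightened by $\sqrt{e_t}$.

Replacing $u_j$ by $1-u_j$ and $[\alpha,\beta]$ by $[1-\beta,1-\alpha]$ flips the signs of the multipliers and changes nothing else in Algorithm 2. We therefore state the lemmas for $\lambda\ge0$. *Eventually* means "almost surely on $\mathcal E$, for all large enough $t$". Put
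$$\bar g_t(x):=\max_{y\in\mathcal Y^{t-1}}g(x,y),\qquad G_t:=\{x\in G:\bar g_t(x)\le\beta\}.$$

**Lemma 3.** *Eventually, Steps 1–3 are well defined and $\tilde G=G$. Moreover, $\tilde\lambda\to\lambda$.*

**Lemma 4.** *If $\lambda>0$, then eventually $\max_{\mathcal X^t}f\le\max_{G_t}f$.*

The next lemma is the core of the argument, and the only one that uses the rounding.

**Lemma 5.** *Eventually, every maximizer of $g(\cdot,\tilde y)$ on $G_t$ also maximizes $g(\cdot,y^*)$ on $G_t$.*

These lemmas give our main result. Probabilities refer to both the play and the shifts.

**Theorem 2.** *Fix any game, thresholds, and opponent satisfying Assumption 1. There is a constant $C$, depending on these and on $x^0,\delta,\mathcal T$, such that the following holds with probability at least $1-\delta$. Every strategy played by COX-RR is feasible and, for all $T$,*
$$R^T\le m(T)+C,\qquad R^T_\star\le m(T)+C+|\lambda|B(T).$$
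*In particular, $\mathcal T=\{2,4,8,\dots\}$ gives $R^T\le\log_2T+C$.*

**A guarded variant.** To obtain a bound free of $C$, we add an optimistic fallback. With $\overline y^{t-1}[\varnothing]:=1$, let
$$\bar f_t(x):=x^\top U_i\overline y^{t-1},\qquad o^t\in\operatorname*{argmax}_{x\in\mathcal X^t}\bar f_t(x),\qquad V:=\max_{z\in Z}\{u_i(z)+u_j(z)\}-\alpha.$$
At rounds $t\notin\mathcal T$, *guarded* COX-RR plays $\tilde x^t$ if
$$\bar f_t(\tilde x^t)+b_t(\tilde x^t)\ge\min\{V,\bar f_t(o^t)\},\tag{2}$$
and plays $o^t$ otherwise. This costs one more linear program.

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, guarded COX-RR plays only feasible strategies and, for all $T$,*
$$R^T\le m(T)+\min\Big\{C',\ 34N\sqrt{T\ln(4NT^2/\delta)}\Big\}.$$
*Here $C'\in[0,\infty]$ does not depend on $T$. It is finite if $\lambda=0$, if the game is constant-sum, or if the optimal feasible strategy is unique.*

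The last condition is generic. If $y^*$ has full support, distinct vertices of the feasible polytope induce distinct distributions on $Z$, so they have distinct values for Lebesgue-almost every $u_i$.

## 6 Limits on further improvements

The proofs for this section are in Appendix C. We first show that no selection rule can achieve Theorem 2 with the original confidence regions.

**Theorem 4.** *There is a $3\times4$ constant-sum matrix game, with thresholds satisfying Assumption 1, for which the following holds. Let the sets $\mathcal X^t$ be built from the regions $\{y\in\mathcal Y:\|y-\hat y^{t-1}\|_\infty\le r_t\}$, for any deterministic $r_t\to0$. For every rule selecting $x^t\in\mathcal X^t$, there is a fixed opponent such that*
$$\mathbb P\Big(\limsup_{T\to\infty}R^T/\sqrt T>0\Big)\ge\frac12.$$

This covers the regions of COX-UCB, with or without a union bound, and ours without rounding. The next result concerns the rounded sets.

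**Theorem 5.** *There are games $\Gamma,\Gamma'$, with thresholds and opponents $(y^s)_{s\in[0,1/4]}$ satisfying Assumption 1, such that the following hold for every $p\in(0,1)$ and every rule playing in the sets of Section 4.*

1. *In $\Gamma$, suppose that $\sup_TR^T<\infty$ with probability greater than $p$ against $y^0$. Then, against some fixed $y^s$, we have $R^T_\star=\Omega(T)$ with probability greater than $p$.*
2. *In $\Gamma'$, suppose that $R^T=O(T^a)$ with probability greater than $p$ against $y^0$, where $0\le a<1/2$. Then, for each large $T$, some $y^s$ forces $R^T=\Omega(T^{3/4-a/2})$ with probability at least $p-\delta$.*

By Part 1, the term $m(T)$ cannot be removed from Theorem 2. By Part 2, no algorithm using these sets has both the worst-case bound of Theorem 3 and logarithmic regret on every instance, when $\delta<1/2$.

## 7 Conclusions and future directions

Against the best certified strategy, regret can grow arbitrarily slowly on every instance, and this is the best possible for an agent that also learns the true optimum. The remaining $O(\sqrt{T\ln T})$ loss against that optimum comes from the safety margins.

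Our analysis waits until the estimation error is a small fraction of the radius, which can take very long. We therefore make no claim about practical horizons. It remains open to find natural classes of games with a moderate constant $C$, and to treat humans who learn.

# Appendix

## A Proofs for Section 4

We use the inequality of Freedman [1975]. If a martingale $M_t$ starts at $0$, has increments in $[-1,1]$, and has predictable variation $\langle M\rangle_t$, then for $a,v>0$,
$$\mathbb P\big(\exists t:\ |M_t|\ge a,\ \langle M\rangle_t\le v\big)\le2\exp\Big(-\frac{a^2}{2v+2a/3}\Big).$$

**Proof of Theorem 1.** Fix $\sigma$. The martingale $M_t:=k^t_\sigma-y^*[\sigma]n^t_\sigma$ satisfies $\langle M\rangle_t\le n^t_\sigma$.

*Part 1.* Let $\mathcal E$ be the event that $|\hat y^t[\sigma]-y^*[\sigma]|\le\epsilon^t_\sigma$ for all $t$ and all ready $\sigma$. Suppose this fails for $\sigma$ at a time with $\lceil n^t_\sigma\rceil=v$. Readiness gives $v\ge4L(v)>5$. Moreover, $|M_t|\ge a:=2\sqrt{(v-1)L(v)}$, and $a\le v$. Therefore
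$$\frac{a^2}{2v+2a/3}\ge\frac{3(v-1)}{2v}L(v)\ge L(v).$$
Such a failure has probability at most $2e^{-L(v)}=\delta/(2Nv^2)$. Summing over $v\ge6$ and over $\sigma$ gives at most $\delta/2$.

*Part 2.* On $\mathcal E$ the intervals are never reset. For $t\le T$, the interval of $\sigma$ used at round $t$ has length at most $\min\{1,5\sqrt{L(T)/n^{t-1}_\sigma}\}$, whether or not $\sigma$ is ready. Rounds with $n^t_\sigma\le2$ contribute at most $2$ in total. In the other rounds $n^{t-1}_\sigma\ge n^t_\sigma/2$, so they contribute at most
$$5\sqrt{2L(T)}\sum_t\frac{n^t_\sigma-n^{t-1}_\sigma}{\sqrt{n^t_\sigma}}\le10\sqrt{2TL(T)}.$$
Now sum over $\sigma$ and use $TL(T)\ge1$.

*Part 3.* Fix a rational $\theta>0$, and take $v=2^z$ and $a=\theta\sqrt{z2^z}$. For large integers $z$, Freedman's bound is at most $2e^{-\theta^2z/3}$, which is summable. By the Borel–Cantelli lemma, almost surely $|M_t|=o(\sqrt{n^t_\sigma\ln n^t_\sigma})$ whenever $n^t_\sigma\to\infty$. ∎

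**Proof of Lemma 1.** The case $a=0$ is trivial. Otherwise, delete the coordinates with $a_k=0$. Let $S$ be the set of vectors $w$ with entries in $\{0\}\cup\{(4/5)^z:z=0,1,\dots\}$ and with $\max_kw_k=1$. This set is countable and compact.

For each $w\in S$, the sum $\sum_ka_k\xi_kw_k$ is almost surely nonzero, since the shifts are independent and have densities. By countability, almost surely this holds for all $w\in S$ at once. The continuous function
$$w\mapsto\frac{|\sum_ka_k\xi_kw_k|}{\sum_k|a_k|\xi_kw_k}$$
then has a positive minimum $\kappa$ on $S$. Every $r$ in the statement is a positive multiple of $(\xi_kw_k)_k$ for some $w\in S$. ∎

## B Proofs for Section 5

We use the error bound of Hoffman [1952]. For every matrix $A$ there is a constant $H$ such that, for every $b$ with $\{x':Ax'\le b\}\ne\emptyset$, the distance from any $x$ to this set is at most $H\|(Ax-b)_+\|_\infty$. We use one $H$ for the finitely many matrices that occur below.

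**Proof of Lemma 2.** The function $D(\cdot,y^*)$ is convex and piecewise linear. Evaluating the inner maximum at $x^0$ gives $D(\mu,y^*)\ge\gamma|\mu|$. Since $\mathrm{OPT}\le1$, the minimizers form a compact interval $\Lambda\subseteq[-1/\gamma,1/\gamma]$. As $\alpha<\beta$, the function has a kink at $0$, so $\Lambda$ cannot contain points of both signs. Thus $\lambda$ is well defined.

By symmetry, let $\lambda\ge0$. It is the right endpoint of $\Lambda$, so the right derivative there, $\beta-\min_Gg$, is positive. If $\lambda>0$, the left derivative $\beta-\max_Gg$ is nonpositive. If $\lambda=0$, then $\Lambda=\{0\}$ and the left derivative $\alpha-\max_Gg$ is negative. The claims follow because $g(G)$ is an interval. ∎

**Standing facts.** From now on we work on $\mathcal E$, outside a null set. Both variants play $x^0$ infinitely often, and $\rho_\sigma(x^0)>0$. So every $n^t_\sigma$ diverges, all radii vanish, and $e_t\to0$. Theorem 1 gives
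$$\theta_t:=\max_\sigma\frac{|\hat y^{t-1}[\sigma]-y^*[\sigma]|}{\epsilon^{t-1}_\sigma}\longrightarrow0.$$

For $x,x'\in\mathcal X$ and $y,y'\in\mathcal Y^{t-1}$, inequality (1) and the bounds on the entries of $U_j$ give
$$|g(x,y-y')|\le b_t(x)\le e_t,\qquad|g(x-x',y-y')|\le e_t\|x-x'\|.\tag{3}$$
The same holds for $f$. Consequently, eventually $x^0\in\mathcal P^t$, so that $\mathcal X^t=\mathcal P^t$. Also, for some fixed $\gamma'>0$, eventually
$$\alpha+\gamma'\le g(q,y)\le\beta-\gamma'\qquad\text{for all }y\in\mathcal Y^{t-1}.\tag{4}$$

Finally, let $\Delta(x):=\max_{\mathcal X}(f-\lambda g)-(f(x)-\lambda g(x))$. This function is nonnegative and vanishes exactly on $G$. For $\lambda\ge0$,
$$f(x)=\mathrm{OPT}-\lambda(\beta-g(x))-\Delta(x).\tag{5}$$

**Proof of Lemma 3.** *Step 1.* Eventually, $k^{t-1}_\sigma=0$ holds exactly when $y^*[\sigma]=0$. Then $y^*$ is admissible in Step 1, so the optimal value is at most $\theta_t$. Hence, eventually,
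$$\tilde y\in\mathcal Y^{t-1},\qquad|\tilde y[\sigma]-y^*[\sigma]|\le2\theta_t\epsilon^{t-1}_\sigma,\qquad y^*[\sigma]=0\Rightarrow\tilde y[\sigma]=0.\tag{6}$$

*Step 2.* By piecewise linearity there is $c_0>0$ with $D(\mu,y^*)\ge\mathrm{OPT}+c_0|\mu-\mu'|$, where $\mu'$ is the point of $\Lambda$ nearest to $\mu$. Since $\Lambda$ lies on one side of $0$, we have $|\lambda|-|\mu'|=|\lambda-\mu'|$. Put $\eta:=\sqrt{e_t}$. When $\eta\le c_0/2$,
$$\big[D(\mu,y^*)-\eta|\mu|\big]-\big[D(\lambda,y^*)-\eta|\lambda|\big]\ge(c_0-\eta)|\mu-\mu'|+\eta|\lambda-\mu'|\ge\eta|\mu-\lambda|.$$
By (3), $|D(\mu,\tilde y)-D(\mu,y^*)|\le\eta^2(1+|\mu|)$. So for small $\eta$ the objective of Step 2 is coercive, and each minimizer satisfies
$$\eta|\tilde\lambda-\lambda|\le\eta^2\big(2+2|\lambda|+|\tilde\lambda-\lambda|\big).$$
Thus $|\tilde\lambda-\lambda|=O(\sqrt{e_t})$.

*Step 3.* It follows that $\tilde\ell$ differs from $f-\lambda g$ by $O(\sqrt{e_t})$, uniformly on $\mathcal X$. If some vertex of $G$ has $x[\tau]=1$, the two maxima in Step 3 differ by $O(\sqrt{e_t})=o(e_t^{1/4})$. Otherwise their difference converges to a positive constant. So eventually the discarded sequences are exactly those that vanish on $G$. A face of $\mathcal X$ is determined by its vanishing coordinates, and therefore $\tilde G=G$. ∎

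**Proof of Lemma 4.** Let $x\in\mathcal X^t$. If $g(x)\le g(q)$, then $f(x)\le f(q)$ by (5), and $q\in G_t$ by (4).

Otherwise $g(x)\in(g(q),\beta]\subseteq g(G)$, by Lemma 2. Apply Hoffman's bound to the system $x'\in\mathcal X$, $\Delta(x')\le0$, $g(x')=g(x)$. It gives $x'\in G$ with $g(x')=g(x)$ and $\|x'-x\|\le H\Delta(x)$. By (5) and (3),
$$f(x')=f(x)+\Delta(x),\qquad\bar g_t(x')\le\beta+e_tH\Delta(x).$$

Let $\omega:=e_tH\Delta(x)/\gamma'$. For large $t$, uniformly in $x$, we have $\omega\le\min\{1,\Delta(x)\}$. By (4) and the convexity of $\bar g_t$, the point $x'':=(1-\omega)x'+\omega q$ lies in $G_t$. Moreover, $f(x'')\ge f(x')-\omega\ge f(x)$. ∎

**Proof of Lemma 5.** We drop the superscript $t-1$.

*Lifting to a fixed polyhedron.* Consider the polyhedral cone
$$\mathcal K:=\{d:\ F_jd=0,\ d[\sigma]\ge0\text{ whenever }y^*[\sigma]=0\}.$$
Its elements have $d[\varnothing]=0$, so we view them as vectors indexed by $\Sigma$. Put $c^\pm_\sigma:=r^\pm_\sigma\pm(\hat y[\sigma]-y^*[\sigma])$. Eventually all these numbers are positive, and $c^-_\sigma\le y^*[\sigma]$ whenever $y^*[\sigma]>0$. Then
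$$\mathcal Y^{t-1}=y^*+\{d\in\mathcal K:\ -c^-\le d\le c^+\}.$$

Write $c=(c^+,c^-)$, $r=(r^+,r^-)$ and $u=(u^+,u^-)$, all in $\mathbb R^{2N}$. Define
$$Q:=\big\{(x,u):\ x\in G,\ u\ge0,\ (u^+-u^-)\cdot d\ge g(x,d)\text{ for all }d\in\mathcal K\big\}.$$
Since $\mathcal K$ is finitely generated, $Q$ is a polyhedron. It depends neither on $t$ nor on the shifts. For $x\in G$, linear programming duality gives
$$\bar g_t(x)=g(x)+\min\{c\cdot u:(x,u)\in Q\}.$$
So $G_t$ is the projection of
$$Q_t:=\{(x,u)\in Q:\ g(x)+c\cdot u\le\beta\},$$
which is bounded because $c>0$.

Let $\zeta:=\tilde y-y^*$ and $\pi:=(\zeta,-\zeta)$. By (6), both $\zeta$ and $-\zeta$ belong to $\mathcal K$. Hence
$$g(x,\tilde y)=g(x)+\pi\cdot u\qquad\text{on }Q.$$
The definition of $\theta_t$ and (6) also give
$$|c_k-r_k|\le\theta_tr_k,\qquad|\pi_k|\le2\theta_tr_k.\tag{7}$$

*Bounding the edges.* We claim that there is a finite $K$, independent of $t$, such that eventually every edge direction $v=(v_x,v_u)$ of $Q_t$ with $g(v_x)=1$ satisfies
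$$\sum_kr_k|v_{u,k}|\le K.\tag{8}$$

An edge of $Q_t$ either lies in an edge of $Q$, or lies in both a two-dimensional face of $Q$ and the hyperplane $g(x)+c\cdot u=\beta$. In the first case, $v$ belongs to a fixed finite set, and (8) follows from $r\to0$.

For the second case, consider each two-dimensional face of $Q$ on which $g$ is not constant. Fix in advance a basis $v^0,v^1$ of its direction space with $g(v^0_x)=0$ and $g(v^1_x)=1$. The vectors $v^0_u$ form a finite deterministic family, so Lemma 1 gives a single $\kappa>0$ that works for all of them.

Now $v=v^1+sv^0$ for one such basis and some $s\in\mathbb R$. The edge lies in the hyperplane, so
$$1+c\cdot v^1_u+s\,c\cdot v^0_u=0.$$
Since $c\to0$, eventually $|s|\,|c\cdot v^0_u|\le2$. On the other hand, once $\theta_t\le\kappa/2$, Lemma 1 and (7) give
$$|c\cdot v^0_u|\ge|r\cdot v^0_u|-\theta_t\sum_kr_k|v^0_{u,k}|\ge\frac\kappa2\sum_kr_k|v^0_{u,k}|.$$
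Thus $|s|\sum_kr_k|v^0_{u,k}|\le4/\kappa$, and (8) holds with $K=1+4/\kappa$.

*Conclusion.* By (7) and (8), eventually $|\pi\cdot v_u|\le2K\theta_t<1$ for all these directions. So every edge of $Q_t$ that strictly increases $g(\cdot,y^*)$ also strictly increases $g(\cdot,\tilde y)$.

A vertex that does not maximize $g(\cdot,y^*)$ has such an outgoing edge, and therefore does not maximize $g(\cdot,\tilde y)$. Every maximizer of $g(\cdot,\tilde y)$ on $Q_t$ is a convex combination of maximizing vertices, so it maximizes $g(\cdot,y^*)$ as well. Projecting onto $G_t$ finishes the proof. ∎

**Proof of Theorem 2.** By symmetry, let $\lambda\ge0$. We show that eventually
$$f(\tilde x^t)=\max_{\mathcal X^t}f\qquad\text{and}\qquad\mathrm{OPT}-f(\tilde x^t)\le|\lambda|\,b_t(\tilde x^t).\tag{9}$$
By Lemma 3 and (4), eventually $\tilde G\cap\mathcal P^t=G\cap\mathcal P^t$, and this set contains $q$. If $\lambda=0$, each of its points has value $\mathrm{OPT}$ by (5), which proves (9).

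Let $\lambda>0$, so that eventually $\tilde\lambda>0$. Any maximizer $x$ of $g(\cdot,\tilde y)$ on $G_t$ satisfies, for large $t$ and all $y\in\mathcal Y^{t-1}$,
$$g(x,y)\ge g(x,\tilde y)-e_t\ge g(q,\tilde y)-e_t\ge\alpha.$$
It therefore lies in $G\cap\mathcal P^t$. Since $G\cap\mathcal P^t\subseteq G_t$, the output $\tilde x^t$ maximizes $g(\cdot,\tilde y)$ on all of $G_t$. By Lemma 5 and (5), it maximizes $g$ and $f$ on $G_t$. Lemma 4 then gives the first half of (9).

Next, $\bar g_t(\tilde x^t)=\beta$. Otherwise $g(\tilde x^t)\le\bar g_t(\tilde x^t)<\beta$, and a small step toward a point of $G$ with $g=\beta$ would increase $g$ within $G_t$. By (5) and (3),
$$\mathrm{OPT}-f(\tilde x^t)=\lambda\big(\bar g_t(\tilde x^t)-g(\tilde x^t)\big)\le\lambda b_t(\tilde x^t).$$
This proves (9).

Let $t_0$ be the last round at which (9) fails, or $0$ if there is none. It is almost surely finite on $\mathcal E$, and $\mathbb P(\mathcal E)\ge1-\delta/2$. So some deterministic $C$ satisfies $\mathbb P(\mathcal E\cap\{t_0\le C\})\ge1-\delta$. On this event all plays are feasible. Each exploration round and each round up to $C$ costs at most $1$. Summing (9) over the other rounds and applying Part 2 of Theorem 1 gives both bounds. ∎

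**Proof of Theorem 3.** On $\mathcal E$ we have $0\le\bar f_t-f\le b_t$ on $\mathcal X$, and $\bar f_t-f$ is $e_t$-Lipschitz. Both $V$ and $\bar f_t(o^t)$ are upper bounds on $\max_{\mathcal X^t}f$.

Let $t\notin\mathcal T$. If (2) holds, the regret of round $t$ is at most $2b_t(\tilde x^t)$. Otherwise it is at most $b_t(o^t)$. Hence $R^T\le m(T)+2B(T)$.

Statement (9) remains valid for the guarded variant, because its proof used only that $x^0$ is played infinitely often. In each of the three cases, we show that eventually either $o^t$ is optimal or (2) holds. The constant $C'$ is then obtained in the same way as $C$.

*Case $\lambda=0$.* Put $\Delta:=\Delta(o^t)=\mathrm{OPT}-f(o^t)$. Hoffman's bound gives $x'\in G$ with $\|x'-o^t\|\le H\Delta$. For every $y\in\mathcal Y^{t-1}$, the value $g(x',y)$ is within $H\Delta$ of $[\alpha,\beta]$. Mix $x'$ with $q$, giving $q$ the weight $H\Delta/(\gamma'+H\Delta)$. By (4), this yields $x''\in G\cap\mathcal X^t$ with $\|x''-o^t\|=O(\Delta)$. Then
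$$0\le\bar f_t(o^t)-\bar f_t(x'')\le-\Delta+O(e_t\Delta),$$
so eventually $\Delta=0$.

*Constant-sum games with $\lambda\ne0$.* By Lemma 2 and symmetry, $g$ is not constant on $G$. But $f-\lambda g$ is constant on $G$, and it equals a constant minus $(1+\lambda)g$. Thus $\lambda=-1$ and $\mathrm{OPT}=D(-1,y^*)=V$. The second half of (9) now implies (2).

*A unique optimum $x^*$.* Hoffman's bound gives $\|x-x^*\|\le H(\mathrm{OPT}-f(x))$ for every feasible $x$. Let $d_1:=\mathrm{OPT}-f(\tilde x^t)$ and $d_2:=\mathrm{OPT}-f(o^t)$. By (9), $d_2\ge d_1$. Once $e_tH\le1$,
$$\bar f_t(o^t)-\bar f_t(\tilde x^t)\le d_1-d_2+e_tH(d_1+d_2)\le2e_tHd_1\le2e_tH|\lambda|\,b_t(\tilde x^t).$$
Since $e_t\to0$, condition (2) holds eventually. ∎

## C Proofs for Section 6

**Proof of Theorem 4.** The players move simultaneously. The agent chooses a row, and the human's payoffs are
$$\frac12\begin{pmatrix}1&0&0&0\\0&1&0&0\\2&1&1&1\end{pmatrix}.$$
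Let $u_i=1-u_j$, $\alpha=3/8$ and $\beta=1$. Any fully mixed strategy close to the third row satisfies Assumption 1. We have
$$2g(x,y)=x_3+(1-x_2)y_1+x_2y_2.$$

Write $\hat y=\hat y^{t-1}$. Suppose that $r_t\le1/20$ and that every coordinate of $\hat y$ is within $1/20$ of $1/4$. The minimum of $g(x,\cdot)$ over the region is attained at $\hat y+r_t(-1,-1,1,1)$. Hence $\mathcal X^t=\{x:2g(x,\hat y)\ge3/4+r_t\}$.

Put $W_t:=(y^*_2-\hat y_2)-(y^*_1-\hat y_1)$. Every $x\in\mathcal X^t$ satisfies
$$2g(x)\ge\tfrac34+r_t+(y^*_1-\hat y_1)+x_2W_t.$$
Equality is attainable for every $x_2\in[0,2/5]$, since the required $x_3$ lies in $[0.45,0.6]$. So round $t$ costs at least $|W_t|/10$ if $W_t>0$ and $x^t_2\ge1/5$. The same is true if $W_t<0$ and $x^t_2<1/5$.

Draw $y^*$ uniformly from the distributions whose coordinates are all strictly within $1/40$ of $1/4$. The observations are i.i.d. from $y^*$, whatever the agent does. We apply the Bernstein–von Mises theorem for the multinomial model [van der Vaart, 1998, Theorem 10.1]. It states that the posterior law of $\sqrt{t-1}\,(y^*-\hat y)$ approaches, in total variation and in probability, the centered Gaussian with covariance $\operatorname{diag}(y^*)-y^*y^{*\top}$.

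The limiting variance of $\sqrt t\,W_t$ is $y_1^*+y_2^*-(y_1^*-y_2^*)^2>1/4$. The strategy $x^t$ depends only on the observations and on independent randomness. So, for each $\eta>0$, under the joint law,
$$\liminf_{t\to\infty}\mathbb P\Big(\text{round }t\text{ costs at least }\frac{\eta}{10\sqrt t}\Big)\ge\frac12-\eta.$$

Let $\Phi_T$ be the fraction of such rounds among the first $T$. All terms of $R^T$ are nonnegative, so $R^T\ge\eta\Phi_T\sqrt T/10$. The reverse Fatou lemma gives $\mathbb E[\limsup_T\Phi_T]\ge1/2-\eta$. Letting $\eta\to0$, the event $\{\limsup_TR^T/\sqrt T>0\}$ has joint probability at least $1/2$. It therefore has probability at least $1/2$ for some fixed $y^*$. ∎

**Proof of Theorem 5.** In $\Gamma$, the agent chooses one of three actions.

- Action 1 gives payoffs $(u_i,u_j)=(1/2,1/2)$.
- After action 2, a fair coin sends the human to infoset $J_1$ or $J_2$, where the human chooses $z\in\{0,1\}$. The payoffs are $(1/2,z)$ at $J_1$ and $(z,1/2)$ at $J_2$.
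- Action 3 gives payoffs $(0,0)$.

In $\Gamma'$, actions 1 and 3 also lead to $J_1$ with probability $1/2$, with no effect on their payoffs. In both games $\alpha=0$, $\beta=1/2$, and $x^0$ is uniform. The opponent $y^s$ chooses $z=1$ with probability $1/2$ at $J_1$ and $1/2+s$ at $J_2$. Thus
$$g(x)=\frac{1-x_3}{2},\qquad f(x)=\frac{1-x_3+sx_2}{2},\qquad\mathrm{OPT}=\frac{1+s}{2}.$$

*The cost of action 2.* Let $1/2+h_t$ be the largest probability of $z=1$ at $J_1$ allowed by $\mathcal Y^{t-1}$. Then $\mathcal X^t=\{x:x_3\ge h_tx_2\}$. Action 1 belongs to this set, so against $y^0$ round $t$ costs $x^t_3/2$.

Write $n^t$ for the common value of $n^t_\sigma$ at $J_1$. If $n^t\to\infty$, Part 3 of Theorem 1 gives, almost surely for large $t$, that $h_t\ge\epsilon^{t-1}_\sigma/2\ge1/\sqrt{n^{t-1}}$. In that case, against $y^0$,
$$\text{round }t\text{ costs at least }\frac{x^t_2}{2\sqrt{n^{t-1}}}\quad\text{for all large }t.\tag{10}$$

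*Change of measure.* Let $w_T:=\sum_{t\le T}x^t_2$, and fix $M>0$. Stop the process just before the first round with $w_t>M$. The expected number of visits to $J_2$ until then is at most $M/2$. Each visit contributes at most $4s^2$ to the relative entropy between the laws under $y^0$ and $y^s$. By Pinsker's inequality, for $T\le\infty$,
$$\mathbb P_s(w_T\le M)\ge\mathbb P_0(w_T\le M)-s\sqrt M.\tag{11}$$

*Part 1.* In $\Gamma$ we have $n^t=w_t/2$. By (10), $w_t\to\infty$ almost surely implies $R^T\to\infty$ against $y^0$. So the hypothesis gives some $M$ with $\mathbb P_0(w_\infty\le M)>p$. By (11), the same holds under $y^s$ for a small fixed $s>0$. On that event, $R^T_\star\ge s(T-M)/2$ for all $T$.

*Part 2.* In $\Gamma'$ we have $n^t=t/2$. By (10), almost surely $w_T\le2\sqrt T\,R^T+O(1)$ against $y^0$. So there are constants $K,c>0$ such that $\mathbb P_0(w_T\le M)\ge p+c$ for every $T$, where $M:=KT^{a+1/2}$. Take $T$ large and $s:=c/\sqrt M$. By (11), $\mathbb P_s(w_T\le M)\ge p$.

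On $\mathcal E$ we have $0\le h_t\le1/2$ and $\sum_{t\le T}h_t=O(\sqrt{T\ln T})$, uniformly in $s$. The strategy $(0,1-h_t,h_t)$ belongs to $\mathcal X^t$ and has value at least $(1+s)/2-h_t$. Hence, with probability at least $p-\delta$,
$$R^T\ge\frac{s(T-M)}2-O(\sqrt{T\ln T})=\Omega(T^{3/4-a/2}),$$
where the last step uses $a<1/2$. ∎
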